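# Flow Rounding: Optimal Smoothing against Wasserstein Adversarial Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

Levine and Feizi (2019) certify image classifiers against Wasserstein attacks by adding noise to the flows between neighboring pixels. They attribute the method's success to the small variance that this noise gives to linear features of the image. We ask how large a radius *any* smoothing scheme can certify if it disturbs each 1-Lipschitz linear feature by at most $\gamma$ in root mean square. For $n\times n$ images on the unit square, we show that the answer is $\Theta(\max\{\gamma/n,\gamma^{3/2}\})$. The first term is attained by Wasserstein smoothing. The second does not decay with resolution, and is attained by a new linear-time scheme that randomly rounds a multiscale flow. We also show that the usual tools cannot reach this radius at high resolution. Additive noise, certificates of the Levine–Feizi type, and schemes without negative pixels are each limited to $O(\gamma^2)$. Gaussian noise placed between the best possible encoder and decoder attains exactly $\Theta(\gamma^{9/5})$.

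## 1 Introduction

Randomized smoothing makes a classifier provably robust by averaging it over noisy copies of its input (Lecuyer et al., 2019; Cohen et al., 2019). The noise must hide the adversary's perturbation while preserving the features that the classifier uses.

In the threat model of Wong et al. (2019), the adversary transports pixel intensity, subject to a budget in Wasserstein distance. The *Wasserstein smoothing* of Levine and Feizi (2019) defends against this by sending an independent Laplace amount of intensity across each edge of the pixel grid. To explain why this beats noise on individual pixels, they compare the variances of a linear feature, the total intensity of a patch. Their comparison suggests an optimization problem: **for a given amount of noise in the linear features of an image, what is the largest Wasserstein radius that smoothing can certify?**

We consider the features $x\mapsto\langle\varphi,x\rangle$ with $\varphi$ 1-Lipschitz. By Kantorovich duality, these are exactly the linear features that an attack of size $\rho$ always changes by at most $\rho$. We allow each a root-mean-square error of $\gamma$, and solve the problem up to constant factors at every resolution. Table 1 shows the high-resolution case.

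| Smoothing scheme | Certifiable radius | Source |
|---|---|---|
| Wasserstein smoothing | order $\gamma/n$ | Levine and Feizi (2019) |
| Any linear map, then additive noise | $\Theta(\gamma^2)$ | Theorem 3 |
| Any scheme with a Lipschitz likelihood ratio | $\Theta(\gamma^2)$ | Theorem 3 |
| Any scheme with nonnegative outputs | $O(\gamma^2)$ | Theorem 3 |
| Gaussian noise, any encoder and decoder | $\Theta(\gamma^{9/5})$ | Theorem 4 |
| **All schemes (attained by flow rounding)** | $\Theta(\gamma^{3/2})$ | Theorems 1, 2 |

*Table 1: Radius at feature error $\gamma$, for $n\ge1/\gamma$. Distances are in units of the image width.*

To our knowledge, this tradeoff has not been studied before. Wegel et al. (2021) use the flow domain for white-box verification of networks. Blum et al. (2020), Kumar et al. (2020) and Yang et al. (2020) prove limits on additive smoothing for $L_p$ attacks. The closest work is in privacy. Imola et al. (2024) calibrate additive noise to Wasserstein distance for a given Lipschitz query. Boedihardjo et al. (2024) find the optimal accuracy of a Wasserstein-private measure when all features must be accurate *simultaneously*. In our notation, their tradeoff is $\rho\asymp\gamma^3$.

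Our scheme combines known ingredients: image pyramids (Burt and Adelson, 1983), multiscale bounds on transport cost (Charikar, 2002; Indyk and Thaper, 2003), and level-dependent noise (He et al., 2023). Levine and Feizi (2021) used random quantization to certify $L_1$ robustness. The small variance of random rounding on vectors of bounded $L_1$ norm is familiar from gradient compression (Alistarh et al., 2017).

Our contributions are as follows:

- We introduce *flow rounding*, an unbiased scheme whose certified radius does not decay with resolution.
- We prove that it is optimal among all smoothing schemes, up to a constant factor.
- We prove that four standard classes of schemes are polynomially worse, and find the exact exponent for three of them.

## 2 Background

Let $G=\{0,\dots,n-1\}^2$ with $n\ge2$, and let $d(u,v)=\|u-v\|_1/n$. An *image* is a probability vector $x\in\mathbb R^G$, and $e_u$ is the unit mass at $u$. We write $W_1$ for the 1-Wasserstein distance with ground metric $d$. To convert our radii to pixel units, multiply by $n$.

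A *smoothing scheme* assigns to each image $x$ a random vector $Y_x\in\mathbb R^G$, with law $P_x$. As in Wasserstein smoothing, $Y_x$ may have negative entries. A score function $f:\mathbb R^G\to[0,1]^k$ is smoothed to $\bar f(x)=\mathbb E f(Y_x)$. A *feature* is a 1-Lipschitz function $\varphi:G\to[-1,1]$. Every 1-Lipschitz function is a feature plus a constant.

**Definition 2.1.** A scheme is *$\rho$-robust* if $\mathrm{TV}(P_x,P_{\tilde x})\le1/4$ whenever $W_1(x,\tilde x)\le\rho$.

Equivalently, for every $f$, no smoothed score changes by more than $1/4$ within radius $\rho$. A score above $3/4$ then certifies that radius.

**Definition 2.2.** A scheme is *$\gamma$-faithful* if $\mathbb E\langle\varphi,Y_x-x\rangle^2\le\gamma^2$ for every image $x$ and feature $\varphi$. Let $R(n,\gamma)$ be the supremum of the $\rho$ for which a $\gamma$-faithful, $\rho$-robust scheme exists.

Wasserstein smoothing outputs $\Delta(x,\delta)$, the result of applying a flow $\delta$ on the grid edges to $x$. The entries of $\delta$ are independent Laplace variables with standard deviation $\sigma$. A feature changes by at most $1/n$ across each of the fewer than $2n^2$ edges, so its variance is at most $2\sigma^2$.

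Lemma 1 of Levine and Feizi (2019) states that $\min\{\|\delta\|_1:\tilde x=\Delta(x,\delta)\}=nW_1(x,\tilde x)$. Shifting the Laplace density by a minimizing flow gives

$$P_{\tilde x}\le e^{W_1(x,\tilde x)/\lambda}P_x,\qquad \lambda=\sigma/(\sqrt2\,n).\tag{1}$$

This certifies a radius of order $\gamma/n$.

## 3 Robustness Certificate

We first represent an image by flows at all scales. Let $L=\lceil\log_2n\rceil$ and $\ell_j=2^j/n$. Let $G_j$ be the set of pixels whose coordinates are both multiples of $2^j$, so that $G_0=G$ and $G_L=\{0\}$.

The linear map $A_j$ moves mass from $G_j$ to $G_{j+1}$, acting independently on the two coordinates. An even multiple of $2^j$ stays in place. An odd multiple $c$ moves to $c-2^j$ or $c+2^j$ with equal probability, or to $c-2^j$ if $c+2^j$ is outside the grid. Define

$$x^0=x,\qquad x^{j+1}=A_jx^j,\qquad v_{j,u}=e_u-A_je_u\quad(u\in G_j).$$

For a map $\Phi$ from $G$ to a Euclidean space, write $\langle\Phi,x\rangle=\sum_u x_u\Phi(u)$.

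**Lemma 1.** For all images $x,\tilde x$ and $0\le j<L$:

1. $x^j$ is a probability vector on $G_j$, and $|G_j|\le4/\ell_j^2$.
2. $\frac{\ell_j}2\|x^j-\tilde x^j\|_1\le W_1(x^j,\tilde x^j)\le W_1(x,\tilde x)$.
3. $x^j=e_0+\sum_{i=j}^{L-1}\sum_{u\in G_i}x^i_u\,v_{i,u}$.
4. $\|\langle\Phi,v_{j,u}\rangle\|_2\le2\ell_j$ for every 1-Lipschitz $\Phi$.

Thus $x$ is built from $e_0$ by sending an amount $x^j_u$ along each elementary flow $v_{j,u}$. We round these amounts.

**Definition 3.1 (Flow rounding).** Fix $\rho\in(0,1]$. Let $j_*$ be the least $j\ge0$ with $\ell_j\ge\rho^{1/3}$, and set

$$h_j=\frac{40\rho}{\ell_j}\left(\frac32\right)^{|j-j_*|}.$$

With independent $U_{j,u}$ uniform on $[0,1)$, output

$$Y_x=e_0+\sum_{j=0}^{L-1}\sum_{u\in G_j}\hat x^j_u\,v_{j,u},\qquad \hat x^j_u=h_j\left\lfloor x^j_u/h_j+U_{j,u}\right\rfloor.\tag{2}$$

**Theorem 1.** Flow rounding has the following properties.

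(a) For all images, $\mathrm{TV}(P_x,P_{\tilde x})\le W_1(x,\tilde x)/(4\rho)$. In particular, the scheme is $\rho$-robust, and class $i$ has a highest smoothed score at every $\tilde x$ with

$$W_1(x,\tilde x)\le2\rho\Big(\bar f_i(x)-\max_{i'\ne i}\bar f_{i'}(x)\Big).$$

(b) $\mathbb EY_x=x$, and for every 1-Lipschitz map $\Phi$ into a Euclidean space,

$$\big(\mathbb E\|\langle\Phi,Y_x-x\rangle\|_2^2\big)^{1/2}\le140\min\{n\rho,\ \rho^{2/3}\}.$$

No scheme does better, even with input-dependent noise, bias and unlimited computation.

**Theorem 2.** For $n\ge2$ and $0<\gamma\le1/500$,

$$\max\left\{\frac{\gamma}{140n},\Big(\frac\gamma{140}\Big)^{3/2}\right\}\le R(n,\gamma)\le\max\left\{\frac{14\gamma}{n},(28\gamma)^{3/2}\right\}.$$

Wasserstein smoothing is therefore optimal up to a constant when $n\le\gamma^{-1/2}$. Above that resolution, flow rounding improves its radius by a factor of order $n\sqrt\gamma$. Proofs are given in the appendix.

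## 4 Intuition: A Single Scale

Consider one level, with spacing $\ell$ and about $\ell^{-2}$ flows. An attack of size $\rho$ can change any one flow by about $\rho/\ell$, so each flow must be blurred at the scale $h\approx\rho/\ell$. An error of size $h$ in one flow changes a feature by about $h\ell\approx\rho$.

Additive noise makes such an error in every flow. The variance is then about $\rho^2/\ell^2$, which grows without bound at fine scales.

Rounding uses the fact that the flows of a level are nonnegative and sum to one. In expectation, at most $1/h$ of them are rounded to a nonzero value. The variance is therefore at most about

$$\rho^2\min\{\ell^{-2},1/h\}\approx\min\{\rho^2/\ell^2,\ \rho\ell\}.$$

This peaks at $\ell=\rho^{1/3}$, where it equals $\rho^{4/3}$, and decays geometrically on both sides. The decay lets us take larger steps away from the peak, so the number of levels costs nothing.

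## 5 Practical Certification Scheme

A sample of (2) takes $O(n^2)$ time. For a hard base classifier, the procedure of Cohen et al. (2019) gives a lower confidence bound $p$ on the top score. Theorem 1 then certifies the radius $2\rho(2p-1)$. For the Euclidean ground metric, divide this by $\sqrt2$.

Theorem 1(b) also covers nonlinear classifiers. Suppose the base classifier is the sign of $\Gamma(\langle\Phi,x\rangle)$, where $\Phi$ is 1-Lipschitz and $\Gamma$ is a 1-Lipschitz network of any size. Let $\gamma$ be the bound in Theorem 1(b). If $|\Gamma(\langle\Phi,x\rangle)|\ge4\gamma$, Chebyshev's inequality gives a smoothed score of at least $15/16$, which certifies radius $\rho$.

For quantized images, sampling error can be removed, although the polynomial cost is large.

**Corollary 1.** On images whose entries are multiples of $1/q$, a variant of flow rounding satisfies Theorem 1 with $280$ in place of $140$. Its smoothed scores can be computed exactly from $O(q^2n^6)$ evaluations of $f$.

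The result extends to volumes and videos, with an exponent below $2$ in every dimension.

**Corollary 2.** On the grid $\{0,\dots,n-1\}^\nu$ with $\nu\ge2$ fixed, the optimal radius for small $\gamma$ is $\Theta\big(\max\{\gamma n^{-\nu/2},\gamma^{(2\nu+2)/(\nu+2)}\}\big)$.

## 6 Comparison to Other Smoothing Schemes

Throughout this section, $n\ge1/\gamma$ and $\gamma$ is below a sufficiently small absolute constant. All implied constants are absolute.

### 6.1 Additive noise, likelihood ratios and negative pixels

**Theorem 3.** A $\gamma$-faithful, $\rho$-robust scheme has $\rho=O(\gamma^2)$ if it has any one of the following properties:

(a) $Y_x=Ax+\xi$, where $A$ is linear and the law of $\xi$ does not depend on $x$.

(b) $\|dP_{\tilde x}/dP_x-1\|_{L^2(P_x)}\le W_1(x,\tilde x)/(2\rho)$ whenever $W_1(x,\tilde x)\le\rho$.

(c) $Y_x$ has no negative entries.

Wasserstein smoothing applied to a downsampled image has properties (a) and (b), and attains $\rho\ge\gamma^2/136$.

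Every scheme satisfying a bound of the form (1) has property (b) with $\rho=\lambda/3$, because $e^t-1\le3t/2$ on $[0,1/3]$. Property (c) covers clipping, denoising to a valid image, and sampling points from the image. Levine and Feizi (2019) remark in a footnote that their noise can create negative pixels. By Theorem 3, every optimal scheme must do so.

### 6.2 Gaussian noise in an arbitrary representation

One might try to avoid Theorem 3 by adding noise in a learned representation. A *Gaussian scheme of radius $\rho$* has the form $Y_x=D(F(x)+Z)$. Here $Z$ is a standard Gaussian vector of any dimension, the encoder $F$ and the measurable decoder $D$ are arbitrary, and $x\mapsto F(x)+Z$ is itself $\rho$-robust. The last condition holds if $\|F(x)-F(\tilde x)\|_2\le1/2$ whenever $W_1(x,\tilde x)\le\rho$. Conversely, it forces these distances to be at most $1$.

**Theorem 4.** The optimal radius of a $\gamma$-faithful Gaussian scheme is $\Theta(\gamma^{9/5})$.

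The encoder that attains this divides each fine-scale flow by roughly the square root of the surrounding brightness. It beats every additive scheme by a polynomial factor, and loses to flow rounding by another.

## 7 Conclusion

We determined the Wasserstein radius that smoothing can certify at a given feature error. Adding noise to local flows is optimal at low resolution. At high resolution the optimum is of order $\gamma^{3/2}$, and rounding multiscale flows attains it. These are worst-case results over images and features, so a scheme tailored to one classifier or data set may do better. We have not optimized constants or run experiments, and we claim no gain on small images such as MNIST.

## Appendix A: Proofs

### A.1 Flow rounding

**Proof of Lemma 1.** Each $A_j$ is a Markov operator. Also $|G_j|\le(1/\ell_j+1)^2$, with $\ell_j<1$. This gives item 1.

Let $u,u'$ be neighbors in $G_j$, and couple the moves of their common coordinate identically. In the other coordinate, one point stays fixed. The other moves either onto it or to distance $2\ell_j$ from it, the latter with probability at most $1/2$. Hence $W_1(A_je_u,A_je_{u'})\le\ell_j$. The triangle inequality along shortest paths and the convexity of $W_1$ show that $A_j$ does not increase $W_1$. Any transport from $x^j$ to $\tilde x^j$ moves mass at least $\|x^j-\tilde x^j\|_1/2$ over distance at least $\ell_j$. This gives item 2.

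Item 3 telescopes, since $\sum_ux^i_uv_{i,u}=x^i-x^{i+1}$ and $x^L=e_0$. Item 4 holds because $A_j$ moves mass by at most $2\ell_j$. ∎

**Proof of Theorem 1.** (a) Use the same $U_{j,u}$ for both images. The rounded values at $(j,u)$ differ with probability at most $|x^j_u-\tilde x^j_u|/h_j$. Therefore

$$\Pr[Y_x\ne Y_{\tilde x}]\le\sum_j\frac{\|x^j-\tilde x^j\|_1}{h_j}\le\frac{2W_1(x,\tilde x)}{40\rho}\sum_{i\in\mathbb Z}\Big(\frac23\Big)^{|i|}=\frac{W_1(x,\tilde x)}{4\rho}.\tag{3}$$

Each smoothed score changes by at most this amount, which gives the certificate.

(b) Let $\theta$ be the fractional part of $x^j_u/h_j$. Then $\hat x^j_u$ has mean $x^j_u$ and variance

$$h_j^2\theta(1-\theta)\le\min\{h_j^2/4,\ h_jx^j_u\}.$$

So $Y_x$ is unbiased. The rounding errors are uncorrelated, and Lemma 1 gives

$$\mathbb E\|\langle\Phi,Y_x-x\rangle\|_2^2\le\sum_j4\ell_j^2\min\{|G_j|h_j^2/4,\ h_j\}\le\sum_j\min\{4h_j^2,\ 4\ell_j^2h_j\}.$$

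Put $\varepsilon=\ell_{j_*}\ge\max\{1/n,\rho^{1/3}\}$. Since $h_{j_*+i}=(40\rho/\varepsilon)(3/4)^i$ for $i\ge0$, the levels $j\ge j_*$ contribute at most $6400\cdot\frac{16}7\,\rho^2/\varepsilon^2$. Levels $j<j_*$ exist only if $\varepsilon^3<8\rho$. They then contribute at most

$$160\rho\varepsilon\sum_{i\ge1}(3/4)^i=480\rho\varepsilon\le3840\,\rho^2/\varepsilon^2.$$

The total is less than $140^2\rho^2/\varepsilon^2$. ∎

**Proof of Corollary 1.** Each $x^j_u$ is a multiple of $1/q_j$, where $q_j=4^jq$. Let $H_j$ be the least power of two that is at least $\max\{1,q_jh_j\}$, so that $H_j=O(qn^3)$. Use the step $H_j/q_j$, and take $U_{j,u}$ uniform on $\{0,1/H_j,\dots,1-1/H_j\}$. On these inputs, discrete and continuous offsets give the same rounding probabilities.

The new step is at least $h_j$, so (3) holds. Either $H_j=1$ and there is no rounding error, or the step is below $2h_j$. Hence the variance bound grows by at most a factor of four.

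The proof of Theorem 1 uses only pairwise independence. Choose a field of characteristic two and size $O(qn^3)$, larger than every $H_j$ and than the number of pairs $(j,u)$. Label these pairs by distinct field elements $\iota_{j,u}$. For uniform field elements $\alpha,\beta$, read $U_{j,u}$ from the first $\log_2H_j$ bits of $\alpha\iota_{j,u}+\beta$. These offsets are uniform and pairwise independent. Enumerating all $(\alpha,\beta)$ computes $\bar f$ exactly. ∎

### A.2 Optimality

All our impossibility proofs use the following construction. Given an integer $1\le t\le n/2$, let $\ell=t/n$ and $B=\lfloor1/(2\ell)\rfloor\ge1/(4\ell)$. For each $a\in\{0,\dots,B-1\}^2$, define a *pair* of sites $a^-=2ta$ and $a^+=2ta+(t,0)$. There are $M=B^2$ pairs, and distinct sites are at least $\ell$ apart. For a site $z$ and a pair $a$, let

$$g_z(u)=\max\{\ell/2-d(u,z),0\},\qquad\psi_a=g_{a^+}-g_{a^-}.$$

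**Lemma 2.** Every sum $\sum_zc_zg_z$ with $|c_z|\le1$ is a feature. For a $\gamma$-faithful scheme and any image $x$,

$$\sum_a\mathbb E\langle\psi_a,Y_x-x\rangle^2\le\gamma^2.\tag{4}$$

The same holds with $g_{a^-}$ in place of $\psi_a$.

*Proof.* The $g_z$ are 1-Lipschitz, bounded by $1$, and have disjoint supports. If $u,u'$ lie in the supports of distinct $g_z,g_{z'}$, then

$$g_z(u)+g_{z'}(u')=\ell-d(u,z)-d(u',z')\le d(u,u').$$

This proves the first claim. For the others, apply faithfulness to a sum with independent random signs and average over the signs. ∎

We also use the testing step of Assouad (1983). Suppose images $x_b$ are indexed by sign vectors $b$, and changing one sign moves $x_b$ by at most $\rho$. If $b$ is uniform and the scheme is $\rho$-robust, then any guess of a given sign from $Y_{x_b}$ is wrong with probability at least $(1-\frac14)/2=3/8$.

**Proof of Theorem 2.** The left inequality follows from Theorem 1. For the right one, take a $\gamma$-faithful, $\rho$-robust scheme, and first assume $\rho\le1/64$. Choose $t=\lceil n\rho^{1/3}\rceil$, so that

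$$\rho^{1/3}\le\ell\le\max\{1/n,2\rho^{1/3}\}\le1/2.$$

Then $\theta=\rho M/\ell\le1$, and we can define images

$$x_b=\frac1{2M}\sum_a\big[(1+\theta b_a)e_{a^+}+(1-\theta b_a)e_{a^-}\big].$$

Changing one sign costs $\theta\ell/M=\rho$, and $\langle\psi_a,x_b\rangle=b_a\rho/2$. Guess $b_a$ by the sign of $\langle\psi_a,Y_{x_b}\rangle$. A wrong guess means an error of at least $\rho/2$ in this feature. By (4),

$$\gamma^2\ge\frac{3M}8\cdot\frac{\rho^2}4\ge\frac{3\rho^2}{512\,\ell^2}.$$

Thus $\rho\le14\gamma\max\{1/n,2\rho^{1/3}\}$, which gives the claimed bound. For $\gamma\le1/500$ that bound is below $1/64$. No $\gamma$-faithful scheme is therefore $1/64$-robust, so the assumption on $\rho$ loses nothing. ∎

**Proof of Corollary 2.** Let $j_*$ be the least $j\ge0$ with $\ell_j\ge\rho^{1/(\nu+1)}$, and put $\varepsilon=\ell_{j_*}$. Now $|G_j|\le(2/\ell_j)^\nu$, and $A_j$ moves mass by at most $\nu\ell_j$. Inequality (3) is unchanged. Level $j$ contributes variance $O(\min\{\ell_j^{2-\nu}h_j^2,\ell_j^2h_j\})$, and these terms sum geometrically to $O(\rho^2\varepsilon^{-\nu})$.

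Conversely, the proof of Theorem 2 with $t=\lceil n\rho^{1/(\nu+1)}\rceil$ and $M=B^\nu$ gives $\gamma^2=\Omega(\rho^2\ell^{-\nu})$. Both $\varepsilon$ and $\ell$ have order $\max\{1/n,\rho^{1/(\nu+1)}\}$. Solving for $\rho$ gives the claim. ∎

### A.3 Proof of Theorem 3

**Attainment.** Let $j_0$ be the largest $j$ with $2^j\le\max\{1,\gamma n/4\}$. Then

$$\gamma/8\le\ell_{j_0}\le\gamma,\qquad W_1(x,x^{j_0})\le\sum_{j<j_0}2\ell_j\le\gamma/2.\tag{5}$$

Apply Wasserstein smoothing to $x^{j_0}$ on the grid $G_{j_0}$, with $\sigma=\gamma/4$. This grid has at most $8/\ell_{j_0}^2$ edges. A feature thus has bias at most $\gamma/2$ and variance at most $8\sigma^2=\gamma^2/2$. The bound (1) holds with $\lambda=\ell_{j_0}\sigma/\sqrt2$. This gives property (b), and hence robustness, with $\rho=\lambda/3\ge\gamma^2/136$.

For the three bounds, Theorem 2 lets us assume $\rho\le\gamma$. In (a) and (b), take $t=\lceil4\gamma n\rceil$. Then $4\gamma\le\ell\le5\gamma$ and $M\ge1/(400\gamma^2)$.

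**(a)** Let $v=e_{a^+}-e_{a^-}$. The bias of $\psi_a$ is at most $\gamma$ at both $e_{a^+}$ and $e_{a^-}$, so $\langle\psi_a,Av\rangle\ge\ell-2\gamma\ge\ell/2$.

The images $e_{a^-}$ and $e_{a^-}+(\rho/\ell)v$ are at distance $\rho$. Hence $\langle\psi_a,\xi\rangle$ is within total variation $1/4$ of its own translate by some amount at least $\rho/2$. Comparing distribution functions, it falls in any open interval of length $\rho/2$ with probability at most $1/4$ (as in Blum et al., 2020). Each term of (4) is therefore at least $\frac34(\rho/4)^2$. This gives $\rho=O(\gamma/\sqrt M)=O(\gamma^2)$.

**(b)** Let $x_b=\frac1M\sum_ae_{a^{b_a}}$. Changing one sign costs $\ell/M=O(\gamma^3)$. If this exceeds $\rho$, we are done, so assume it does not.

Let $\mu_a(b)$ and $s_a(b)$ be the mean and standard deviation of $\langle\psi_a,Y_{x_b}\rangle$. If $b'$ differs from $b$ only at $a$, then Cauchy–Schwarz gives the inequality of Chapman and Robbins (1951):

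$$|\mu_a(b)-\mu_a(b')|\le\frac{\ell}{2M\rho}\,s_a(b).$$

The feature $\sum_ab_a\psi_a$ takes the value $\ell/2$ on $x_b$. Averaging over $b$ and using (4),

$$\frac\ell4\le\frac\ell2-\gamma\le\sum_a\mathbb E_b[b_a\mu_a(b)]\le\frac\ell{4M\rho}\,\mathbb E_b\sum_as_a(b)\le\frac{\ell\gamma}{4\rho\sqrt M}.$$

Hence $\rho\le\gamma/\sqrt M\le20\gamma^2$.

**(c)** Use the construction of Section A.2 at the larger spacing $\varepsilon=\lceil4\sqrt\gamma\,n\rceil/n$. Denote its sites $a^-$ by $z_1^-,\dots,z_k^-$ and their functions $g_{a^-}$ by $g_1,\dots,g_k$. These sites are at least $2\varepsilon$ apart, and $1/(16\varepsilon^2)\le k\le1/(4\varepsilon^2)$.

Let $\ell=\lceil64\gamma n\rceil/n\le\varepsilon/4$, and set

$$z_i^+=z_i^-+(\ell n,0),\qquad x_b=\frac1k\sum_ie_{z_i^{b_i}}.$$

Then $\langle g_i,x_b\rangle\ge\varepsilon/(4k)$. Suppose for contradiction that $\rho\ge\ell/k$. Let $b$ be uniform and $Y=Y_{x_b}$.

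Split the support of $g_i$ into two parts, according to which of $z_i^\pm$ is nearer, breaking ties in a fixed way. Guess $b_i$ by the part that contributes more to $\langle g_i,Y\rangle$. The set $I$ of wrong guesses has $\mathbb E|I|\ge3k/8$. By Lemma 2 and Cauchy–Schwarz,

$$\mathbb E\sum_{i\in I}\langle g_i,Y\rangle\ge\frac{3\varepsilon}{32}-\sqrt k\,\gamma\ge\frac{3\varepsilon}{32}-\frac\gamma{2\varepsilon}\ge\frac\varepsilon{16}.$$

Now consider the feature $\varphi_b(u)=\min\{1,d(u,\operatorname{supp}x_b)\}$, which vanishes on the support of $x_b$. On the wrong part of the support of $g_i$, we have $\varphi_b\ge\ell/2\ge(\ell/\varepsilon)g_i$. For $i\in I$, that part carries at least half of $\langle g_i,Y\rangle$. Since $Y\ge0$,

$$\mathbb E\sum_{i\in I}\langle g_i,Y\rangle\le\frac{2\varepsilon}\ell\,\mathbb E\langle\varphi_b,Y\rangle\le\frac{2\varepsilon\gamma}\ell\le\frac\varepsilon{32}.$$

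This is a contradiction. Hence $\rho<\ell/k\le16\varepsilon^2\ell=O(\gamma^2)$. ∎

### A.4 Proof of Theorem 4

**Construction.** Let $\rho=c\gamma^{9/5}$, with $c$ a small constant chosen below. Take $j_0$ from (5), and $j_*$ and $h_j$ from Definition 3.1. Put $\varepsilon=\ell_{j_*}$. For small $\gamma$, we have $j_0\le j_*<L$ and $\rho\le\varepsilon^3<8\rho$.

For $p\in G_{j_*}$, define the local brightness $\mu_p=x^{j_*}_p/\varepsilon^2$. Then $\sum_p(1+\mu_p)\le5/\varepsilon^2$.

For $j<j_*$ and $u\in G_j$, the vector $A_{j_*-1}\cdots A_je_u$ is supported on at most four points. Indeed, by induction, each coordinate occupies at most two consecutive grid values. Let $\pi_j(u)$ be a point that receives at least a quarter of the mass. Each coordinate moves by less than $2^{j_*}$ pixels in total, so

$$\sum_{u:\,\pi_j(u)=p}x^j_u\le4\varepsilon^2\mu_p,\qquad|\pi_j^{-1}(p)|\le(2\varepsilon/\ell_j)^2.\tag{6}$$

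For a constant $K$ and a standard Gaussian variable $Z_0$, define

$$S(z)=\sqrt{1+|z|},\qquad s(\mu)=\mathbb E\,S(\mu+KZ_0),\qquad\sigma_j^2=\frac{\rho\varepsilon^2}{\ell_j}\Big(\frac32\Big)^{j-j_0}.$$

For every $K$, the function $s$ is $\frac12$-Lipschitz and satisfies $s(\mu)\ge\frac12\sqrt{1+\mu}$ for $\mu\ge0$. We define the encoder by letting $KF(x)$ list:

- the values $\mu_p$;
- the values $x^j_u/h_j$, for $j_*\le j<L$;
- the values $x^j_u/\big(\sigma_j\,s(\mu_{\pi_j(u)})\big)$, for $j_0\le j<j_*$.

*Robustness.* Let $W_1(x,\tilde x)\le\rho$. Lemma 1 gives $\|\mu-\tilde\mu\|_1\le2$. By (3), the second list changes by at most $1/4$ in $L_1$. For the third list, write $p=\pi_j(u)$ and

$$\frac{x^j_u}{s(\mu_p)}-\frac{\tilde x^j_u}{s(\tilde\mu_p)}=\frac{x^j_u-\tilde x^j_u}{s(\mu_p)}+\tilde x^j_u\left(\frac1{s(\mu_p)}-\frac1{s(\tilde\mu_p)}\right).$$

By (6) and $\tilde\mu_p\le\mu_p+2$, we have $|x^j_u-\tilde x^j_u|\le8\varepsilon^2(1+\mu_p)$. The squares of the first terms therefore sum, over $u$, to at most

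$$32\varepsilon^2\|x^j-\tilde x^j\|_1\le64\rho\varepsilon^2/\ell_j.$$

The squares of the second terms sum to at most

$$\sum_p16\varepsilon^4\tilde\mu_p^2\,\frac{4(\mu_p-\tilde\mu_p)^2}{(1+\mu_p)(1+\tilde\mu_p)}\le512\,\varepsilon^4=O(\rho\varepsilon^2/\ell_j).$$

After division by $\sigma_j^2$, these bounds form a geometric series in $j$. Thus $\|KF(x)-KF(\tilde x)\|_2\le C_1$, where $C_1$ is an absolute constant independent of $K$ and $c$. Taking $K=2C_1$ gives radius $\rho$.

*Faithfulness.* The decoder sees each listed value with independent $N(0,K^2)$ noise added. From the first list it computes $S_p=S(\mu_p+KZ_p)$. It multiplies the entries of the second list by $h_j$, and those of the third by $\sigma_jS_{\pi_j(u)}$. By independence, this gives unbiased estimates $\hat x^j_u$ for $j\ge j_0$. The output is $e_0+\sum_{j\ge j_0}\sum_u\hat x^j_uv_{j,u}$. Its mean is $x^{j_0}$, so by (5) every feature has bias at most $\gamma/2$.

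As in Theorem 1, the levels $j\ge j_*$ contribute variance $O(\sum_{j\ge j_*}h_j^2)=O(\rho^{4/3})$. The error from the levels $j_0\le j<j_*$ is

$$\sum_p\left(\frac{S_p}{s(\mu_p)}-1\right)\sum_{j,u:\,\pi_j(u)=p}x^j_u\langle\varphi,v_{j,u}\rangle\;+\;\sum_{j,u}K\sigma_jZ_{j,u}S_{\pi_j(u)}\langle\varphi,v_{j,u}\rangle.$$

The terms indexed by $p$ and by $(j,u)$ are all centered and uncorrelated.

In the first part, the inner sum has absolute value at most $8\varepsilon^3\mu_p$, by (6). Since $|S_p-S(\mu_p)|\le K|Z_p|/\sqrt{1+\mu_p}$, the ratio $S_p/s(\mu_p)$ has variance at most $4K^2/(1+\mu_p)^2$. This part thus has variance $O(\varepsilon^6|G_{j_*}|)=O(\rho^{4/3})$.

In the second part, $\mathbb ES_p^2=O(1+\mu_p)$. By (6), its variance is of order at most

$$\sum_j\sigma_j^2\,\ell_j^2\,(\varepsilon/\ell_j)^2\sum_p(1+\mu_p)\le5\sum_j\sigma_j^2=O(\rho\varepsilon^2/\ell_{j_0})=O(\rho^{5/3}/\gamma).$$

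For a small enough $c$, the total variance is at most $3\gamma^2/4$, and the scheme is $\gamma$-faithful.

**Converse.** We use a correlation argument in the style of tracing attacks (Dwork et al., 2015). It rests on the following inequality, in which each function is measured at its own reference point.

**Lemma 3.** Let $w_b$, for $b\in\{\pm1\}^r$, and $w'_1,\dots,w'_r$ lie in a common Euclidean ball of radius $1$. For uniform $b$ and any functions $y_i$ for which the right side is finite,

$$\sum_i\mathbb E[b_i\,y_i(w_b+Z)]\le e^2\Big(\sum_i\mathbb E\,y_i(w_i'+Z)^2\Big)^{1/2}.$$

*Proof.* Center the ball at the origin. Let $\Lambda_{b,i}$ be the density of $N(w_b,I)$ relative to $N(w_i',I)$. Let $\alpha_i$ be the norm of $\mathbb E_b[b_i\Lambda_{b,i}]$ in $L^2(N(w'_i,I))$. By two applications of Cauchy–Schwarz, it suffices to show that $\sum_i\alpha_i^2\le e^4$.

Write $\mathcal K(v,w)=e^{\langle v,w\rangle}$, a positive semidefinite kernel, and let $b'$ be an independent copy of $b$. A Gaussian integral gives

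$$\alpha_i^2=\mathbb E\big[b_ib_i'\,e^{\langle w_b-w_i',\,w_{b'}-w_i'\rangle}\big]=e^{\|w'_i\|^2}\,\mathbb E\big[b_ib_i'\,\mathcal K(w_b,w_{b'})\,\mathcal K(-w_i',w_b)\,\mathcal K(-w_i',w_{b'})\big].$$

By Cauchy–Schwarz in the feature space of $\mathcal K$, the matrix with entries

$$e^{\|w'_i\|^2}\mathcal K(w_b,w_{b'})-\mathcal K(-w_i',w_b)\,\mathcal K(-w_i',w_{b'})$$

is positive semidefinite. By Schur's product theorem, so is its entrywise product with $\mathcal K(w_b,w_{b'})$. Hence $\alpha_i^2\le e^2\,\mathbb E[b_ib_i'\,\mathcal K(w_b,w_{b'})^2]$.

The kernel $\mathcal K^2$ is also positive semidefinite, and the functions $b\mapsto b_i$ are orthonormal. The sum of these expectations over $i$ is therefore at most the trace, $\mathbb E\,\mathcal K(w_b,w_b)^2\le e^2$. ∎

Take a $\gamma$-faithful Gaussian scheme of radius $\rho$. We may assume $\rho\ge\gamma^{9/5}$, and Theorem 2 gives $\rho\le\gamma$. Use the pairs of Section A.2 with $4\gamma\le\ell\le5\gamma$.

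Let $\kappa=\lceil(2/\rho)^{1/3}\rceil$. For small $\gamma$ we have $3\le\kappa\le B$. Choose $k=\kappa^2$ disjoint square *blocks*, each consisting of

$$m=\lfloor B/\kappa\rfloor^2=\Omega(\rho^{2/3}/\gamma^2)$$

pairs. A block has diameter at most $2/\kappa$, so moving mass $1/k$ within it costs at most $\rho$.

Since $\rho k\ge\rho^{1/3}\ge\ell$, we can divide the blocks into $J\le3\ell/\rho$ *groups*, each with at most $\lfloor\rho k/\ell\rfloor$ blocks.

In each block $i$, independently choose a uniform pair $a_i$ and a uniform sign $b_i$. Let $x=\frac1k\sum_ie_{a_i^{b_i}}$. Changing any or all signs in one group costs at most $\rho$.

Write $y_a(w)=\langle\psi_a,D(w)\rangle$. Let $Q_a=\mathbb E\,y_a(F(x)+Z)^2$, where the expectation includes the choice of $x$. By (4),

$$\sum_aQ_a\le\big(\gamma+\ell/(2\sqrt k)\big)^2\le4\gamma^2.$$

Faithfulness for the feature $\sum_ib_i\psi_{a_i}$ gives

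$$\sum_i\mathbb E\big[b_i\,y_{a_i}(F(x)+Z)\big]\ge\ell/2-\gamma\ge\gamma.\tag{7}$$

Fix a group $I$. Let $x^\circ$ be obtained from $x$ by independently resampling the signs in $I$. For $i\in I$, let $x^{(i)}$ be obtained from $x^\circ$ by independently resampling the pair $a_i$. Condition on everything except $Z$ and the original signs in $I$. Every possible value of $F(x)$, and every $F(x^{(i)})$, lies within distance $1$ of $F(x^\circ)$. So Lemma 3 applies with $w'_i=F(x^{(i)})$.

Unconditionally, $x^{(i)}$ has the same law as $x$ and is independent of $a_i$. Hence

$$\mathbb E\,y_{a_i}\big(F(x^{(i)})+Z\big)^2=\frac1m\sum_{a\in\text{block }i}Q_a.$$

By Jensen's inequality, the group $I$ contributes at most $e^2\big(\frac1m\sum_{i\in I}\sum_{a\in\text{block }i}Q_a\big)^{1/2}$ to the left side of (7). Summing over the groups with Cauchy–Schwarz gives

$$\gamma\le2e^2\gamma\sqrt{J/m}.$$

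Thus $m=O(J)$, which means $\rho^{2/3}/\gamma^2=O(\gamma/\rho)$. We conclude that $\rho=O(\gamma^{9/5})$. ∎
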